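\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\dist}{{\rm dist}}
\newcommand{\Smin}{\underline{S}}

\begin{document}

\title{On the Price of Pivotality in Square-root Regression:\\ Sharp Risk Comparisons with Squared-loss Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A square-root regularized model can be tuned without knowing the noise level, unlike its squared-loss counterpart. We determine what this costs in prediction risk, for Gaussian noise, an arbitrary design and an arbitrary seminorm penalty. Let $N$ be the sample size and $R$ the risk of the squared-loss estimator in units of the noise variance. If the square-root estimator is tuned for one instance, its worst-case risk is $\min\{NR/(N-R),N\}$ up to lower order terms, so the price is a factor of two. If one parameter must serve a class on which $R\le \ell^2N$, the worst-case risk is asymptotically $N\min\{\Gamma(\ell),1\}$, for an explicit algebraic function $\Gamma(\ell)\sim2\ell^2$. If one parameter must be competitive at every instance with $R\le N/9$, the worst-case ratio to $R+1$ is of exact order $N^{1/3}$. This polynomial loss already occurs for one regression vector observed at two noise levels. For the Lasso, sparse group Lasso and fused Lasso penalties, we show that the ratio is at most $1+o(1)$ over a wide range of risks, on every design.
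\end{abstract}

\section{Introduction}

Consider the linear regression model
\begin{equation}\label{eq:model}
Y=X\beta_0+\sigma\epsilon,\qquad \epsilon\sim\mathcal N(0,I_N),
\end{equation}
with a fixed design $X\in\R^{N\times n}$. We call $\theta=(\beta_0,\sigma)$ an instance. Given a seminorm $p$ on $\R^n$, a statistician who knows $\sigma$ may solve the squared-loss model
\begin{equation}\label{eq:ls}
\min_{\beta\in\R^n}\ \Big\{\tfrac12\|Y-X\beta\|^2+\kappa\sigma\,p(\beta)\Big\},\qquad\kappa>0 .
\end{equation}
When $\sigma$ is unknown, a common replacement is the square-root model
\begin{equation}\label{eq:sq}
\min_{\beta\in\R^n}\ \big\{\|Y-X\beta\|+\lambda\,p(\beta)\big\},\qquad\lambda>0,
\end{equation}
introduced for the $\ell_1$ norm by \citet{bcw11}. It is called pivotal because the recommended values of $\lambda$ do not involve $\sigma$. \citet{ctz22} gave a distributionally robust interpretation of \eqref{eq:sq} for sums of a norm and a seminorm, together with a fast algorithm. They motivate this generality by arguing that \eqref{eq:sq} is statistically preferable to \eqref{eq:ls}. In their last experiment $\beta_0$ is fixed and $\sigma$ varies. The cross-validated $\lambda$ hardly moves, and the errors of the two models grow in the same way. This suggests a question: \emph{whenever \eqref{eq:ls} performs well with some $\kappa$, is there a $\lambda$ with which \eqref{eq:sq} performs equally well?}

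The existing theory does not settle this question, because it compares upper bounds for the two estimators and not their risks. Oracle inequalities for the square-root Lasso were obtained by \citet{bcw11,bcw14} and \citet{sz12}, and for the group penalty by \citet{bls14}. \citet{d18} proved minimax rates for the square-root Lasso and SLOPE under restricted eigenvalue conditions. \citet{sv17} treated weakly decomposable norms, and \citet{ov21} treated total variation and other analysis penalties. The last two papers rule out overfitting through an upper bound on $\lambda p(\beta_0)/\sigma$, which excludes letting $\sigma\to0$ with $\beta_0$ fixed. For Gaussian random designs, \citet{oth13} proposed a precise correspondence between the two tuning parameters. \citet{bbh24} compared the sensitivity of the Lasso and the square-root Lasso to their parameters. We know of no comparison of the risks that holds for all designs and penalties.

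In this paper we give such a comparison and show that it is sharp. Let
\[
R(\kappa;\theta):=\sigma^{-2}\,\E\|X(\hat\beta-\beta_0)\|^2
\]
be the risk of a solution $\hat\beta$ of \eqref{eq:ls}, and define $S(\lambda;\theta)$ in the same way for \eqref{eq:sq}. The fitted values of \eqref{eq:sq} need not be unique. We let $S$ refer to the solution with the largest loss and $\Smin$ to the one with the smallest loss, so that none of our results depends on a selection rule. The answer to the question depends on how many instances one value of $\lambda$ has to serve.
\begin{itemize}
\item \emph{One instance} (Theorem~\ref{thm:one}). Up to lower order terms, the best square-root risk lies between the best squared-loss risk $R$ and $\min\{NR/(N-R),N\}\le2R$.
\item \emph{A class of instances} (Theorem~\ref{thm:class}). If $R(\kappa;\theta)\le\bar R$ on a class, where $1\ll\bar R\ll N$, then $\lambda=\kappa/(\sqrt N-\sqrt{\bar R}-3)$ gives $S\le(2+o(1))\bar R$ on that class. We also find the exact worst case when $\bar R$ is proportional to $N$.
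\item \emph{All instances at once} (Theorem~\ref{thm:all}). One value of $\lambda$ gives $S\le CN^{1/3}(R+1)$ at every instance with $R\le N/9$.
\end{itemize}
Theorem~\ref{thm:sharp} shows that each of these upper bounds is attained. In particular, there are a norm, a regression vector and two noise levels for which every $\lambda$ loses a factor of order $N^{1/3}$ at one of the two levels, against \eqref{eq:ls} with a single $\kappa$. Thus pivotality can fail by a polynomial factor.

We also identify two situations in which the price vanishes. The first covers both penalties implemented by \citet{ctz22}, on every design (Theorem~\ref{thm:atomic}). The second covers every seminorm, provided that one compares only the worst risks over $\sigma$ (Theorem~\ref{thm:ray}). None of our upper bounds assumes sparsity, decomposability, a condition on the design, or the absence of overfitting.

The paper is arranged as follows. Section~\ref{sec:path} locates the square-root estimator near a deterministic piece of the solution path of \eqref{eq:ls}. Section~\ref{sec:upper} derives the risk bounds, Section~\ref{sec:sharp} gives the matching examples, and Section~\ref{sec:conclusion} concludes.

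\bigskip
\noindent{\bf Notation}
The Euclidean norm and inner product are $\|\cdot\|$ and $\inner{\cdot,\cdot}$. For a random vector $Z$ we write $\|Z\|_{L^2}:=(\E\|Z\|^2)^{1/2}$. The dual of $p$ is $p_*(v):=\sup\{\inner{v,\beta}\mid p(\beta)\le1\}$, and $\partial p(\beta)=\{v\mid p_*(v)\le1,\ \inner{v,\beta}=p(\beta)\}$. The orthogonal projection onto a subspace $U$ is $P_U$, and $P$ is the projection onto $\mathtt{Range}(X)$. The letter $C$ denotes absolute constants whose value may change from line to line.

\section{Square-root Estimators and the Squared-loss Solution Path}\label{sec:path}

Both \eqref{eq:ls} and \eqref{eq:sq} have solutions, since their objectives are coercive modulo the subspace on which $X$ and $p$ both vanish. By homogeneity, $R$, $S$ and $\Smin$ depend on $\theta$ only through $\beta_0/\sigma$. We therefore take $\sigma=1$ in all proofs and often omit $\theta$.

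We use three standard facts about the Gaussian measure \citep[Chapters~3, 5 and 10]{blm13}.
\begin{itemize}
\item[(G1)] A $1$-Lipschitz function $f$ of $\epsilon$ has variance at most $1$. Hence its medians are within $1$ of $\E f$, and $\|f\|_{L^2}-1\le \E f\le\|f\|_{L^2}$ if $f\ge0$.
\item[(G2)] If $f_1,\dots,f_J$ are $1$-Lipschitz, then $\big\|\max_j|f_j-\E f_j|\big\|_{L^2}\le C\sqrt{\log(1+J)}$.
\item[(G3)] If $A$ is closed and $\Pr(\epsilon\in A)\ge1/2$, then $\Pr(\dist(\epsilon,A)>x)\le\Pr(\epsilon_1>x)$ for $x\ge0$. Hence $\E\,\dist(\epsilon,A)^4\le3/2$.
\end{itemize}

\subsection{The Solution Path}

Let $\beta_t$ solve \eqref{eq:ls} with $\kappa=t$. We regard the error $e_t:=X(\beta_t-\beta_0)$ and the residual $r_t:=Y-X\beta_t=\epsilon-e_t$ as functions of $\epsilon$, and put
\[
R(t)=\E\|e_t\|^2,\qquad D(t):=\E\inner{\epsilon,e_t},\qquad m(t):=\|r_t\|_{L^2}.
\]
The quantity $D(t)$ is the number of degrees of freedom. The optimality condition is $X^Tr_t/t\in\partial p(\beta_t)$, and the monotonicity of $\partial p$ gives
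\begin{equation}\label{eq:mono}
\inner{v-v',X\beta-X\beta'}\ge0\quad\text{whenever }X^Tv\in\partial p(\beta),\ X^Tv'\in\partial p(\beta').
\end{equation}
The next proposition collects elementary consequences. The use of part (a) together with Gaussian concentration follows \citet{bt17}.

\begin{proposition}\label{prop:path}
Let $t>0$ and $c\ge1$.
\begin{itemize}
\item[\rm(a)] The maps $e_t$ and $r_t$ are monotone and $1$-Lipschitz in $\epsilon$.
\item[\rm(b)] $0\le D(t)\le\sqrt{NR(t)}$ and $m(t)\ge\sqrt N-D(t)/\sqrt N\ge \sqrt N-\sqrt{R(t)}$.
\item[\rm(c)] $\inner{r_{ct}-cr_t,\ r_{ct}-r_t}\le0$. Hence $\|r_t\|\le\|r_{ct}\|\le c\|r_t\|$ and $\|r_{ct}-r_t\|\le(c-1)\|r_t\|$.
\item[\rm(d)] The function $m(t)/t$ is continuous and nonincreasing, and it tends to $0$ as $t\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{eq:mono}, the increments of $r_t$ and $e_t$ between two noise vectors have a nonnegative inner product. They add up to the increment of the noise, which proves (a). In particular $\inner{\epsilon,e_t(\epsilon)-e_t(0)}\ge0$, so $D(t)\ge0$. The rest of (b) follows from the Cauchy--Schwarz inequality and $\E\inner{\epsilon,r_t}=N-D(t)$. The first inequality in (c) is \eqref{eq:mono} for $v=r_{ct}/(ct)$ and $v'=r_t/t$. It places $r_{ct}$ in the ball with diameter $[r_t,cr_t]$, which gives the other inequalities. Part (d) follows from (c) and $\|r_t\|\le\|Y\|$.
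\end{proof}

\subsection{Localization of the Square-root Estimator}

A solution of \eqref{eq:sq} with residual norm $\rho>0$ lies on the path at the random point $t=\lambda\rho$. This relation, and the idea of trapping $t$ between two values, are central to the analysis of the scaled Lasso by \citet{sz12}. The difficulty for a general penalty is that $t$ solves $\|r_t\|/t=1/\lambda$, and the left side can be constant on a long interval. A small change in the noise can then move the solution a long way. The following inequality controls this effect by comparing with the path at a \emph{different} noise vector.

\begin{proposition}\label{prop:two}
Let $\hat\beta$ solve \eqref{eq:sq} at the noise vector $\epsilon$, with error $\hat e:=X(\hat\beta-\beta_0)$ and residual norm $\rho\ge0$. Let $L>0$, $t:=\lambda L$ and $\epsilon'\in\R^N$.
\begin{itemize}
\item[\rm(a)] $\|\hat e-e_t(\epsilon)\|\le|\rho-L|$.
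\item[\rm(b)] If $\|r_t(\epsilon')\|\ge L+1$, then $L-\rho\le\frac12\|\epsilon-\epsilon'\|^2$.
\item[\rm(c)] If $\|r_t(\epsilon')\|\le L-1$, then $\rho-L\le\frac12\|\epsilon-\epsilon'\|^2$.
\end{itemize}
\end{proposition}

\begin{proof}
By optimality there is a vector $u$ such that
\begin{equation}\label{eq:kkt}
\|u\|\le1,\qquad \epsilon-\hat e=\rho u,\qquad X^Tu/\lambda\in\partial p(\hat\beta),
\end{equation}
and $\|u\|=1$ if $\rho>0$. Put $r':=r_t(\epsilon')$, $z:=Lu-r'$ and $\Delta:=\epsilon-\epsilon'$. Then
\[
w:=\hat e-e_t(\epsilon')=\Delta+(L-\rho)u-z,
\]
and \eqref{eq:mono} gives $\inner{z,w}\ge0$. When $\Delta=0$ this reads $\|w\|^2\le(L-\rho)\inner{u,w}$, which proves (a). In general it reads
\begin{equation}\label{eq:two}
0\le\inner{z,\Delta}-\|z\|^2+\frac12\Big(1-\frac\rho L\Big)\big(L^2\|u\|^2-\|r'\|^2+\|z\|^2\big).
\end{equation}
For (b), assume that $\rho<L$. We have $L^2\|u\|^2-\|r'\|^2\le-2L$, so \eqref{eq:two} yields $L-\rho\le\inner{z,\Delta}-\frac12\|z\|^2\le\frac12\|\Delta\|^2$. For (c), assume that $\rho>L$. Then $\|u\|=1$, $L\ge1$, and $L^2-\|r'\|^2\ge2L-1\ge L$. Now \eqref{eq:two} yields $\frac12(\rho-L)\le\inner{z,\Delta}-\|z\|^2\le\frac14\|\Delta\|^2$.
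\end{proof}

Together with Gaussian isoperimetry, this bounds the risk of \eqref{eq:sq} by risks of \eqref{eq:ls} at deterministic parameters.

\begin{proposition}\label{prop:loc}
Let $2<L\le m(\kappa)-3$ and $\lambda=\kappa/L$. Then $\mathcal I:=\{c\ge1\mid m(c\kappa)\ge c(L-2)\}$ is a compact interval $[1,\bar c]$, and
\begin{equation}\label{eq:loc}
\sqrt{S(\lambda)}\le\Big\|\max_{c\in \mathcal I}\|e_{c\kappa}\|\Big\|_{L^2}+1
\le\max_{c\in \mathcal I}\sqrt{R(c\kappa)}+C\sqrt{\log\big(2+(\bar c-1)m(\kappa)\big)}.
\end{equation}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:path}(d), $\mathcal I$ is a compact interval and $m(\bar c\kappa)=\bar c(L-2)\le\bar cL-2$. By (G1), every median of $\|r_t\|$ lies in $[m(t)-2,m(t)+1]$. Hence the closed sets
\[
A_1:=\{\epsilon'\mid\|r_\kappa(\epsilon')\|\ge L+1\},\qquad
A_2:=\{\epsilon'\mid\|r_{\bar c\kappa}(\epsilon')\|\le\bar cL-1\}
\]
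have Gaussian measure at least $1/2$. Let $d_i:=\dist(\epsilon,A_i)$. By Proposition~\ref{prop:two}(b) and (c), every solution of \eqref{eq:sq} satisfies $L-d_1^2/2\le\rho\le\bar cL+d_2^2/2$. Let $c$ be the point of $\mathcal I$ nearest to $\rho/L$. Proposition~\ref{prop:two}(a) gives $\|\hat e-e_{c\kappa}\|\le\frac12\max\{d_1^2,d_2^2\}$. The right side has second moment at most $3/4$ by (G3), which proves the first inequality.

For the second, take the grid $c_j=1+j/m(\kappa)$ in $\mathcal I$. If $c_j\le c\le c_j+1/m(\kappa)$, then Proposition~\ref{prop:path}(c) gives
\[
\|e_{c\kappa}-e_{c_j\kappa}\|\le(c/c_j-1)\|r_{c_j\kappa}\|\le\|r_\kappa\|/m(\kappa).
\]
The last variable has $L^2$ norm one. It remains to apply (G2) to the functions $\|e_{c_j\kappa}\|$.
\end{proof}

Bounding $R(c\kappa)$ on $\mathcal I$ is a problem about three vectors in a Hilbert space. For random vectors we write $(Z,Z'):=\E\inner{Z,Z'}/N$ and $|Z|:=(Z,Z)^{1/2}$, so that $|\epsilon|=1$.

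\begin{proposition}\label{prop:geo}
In the setting of Proposition~\ref{prop:loc}, fix $c\in \mathcal I$. Put $b:=(L-2)/\sqrt N$, $r:=r_\kappa$, $s:=|r_{c\kappa}|$, $u:=r_{c\kappa}/s$ and $a:=(u,\epsilon)$. Then $R(\kappa)=N|\epsilon-r|^2$, $R(c\kappa)=N|\epsilon-su|^2$, and
\begin{equation}\label{eq:geo}
s\ge\max\{cb,|r|\},\qquad sa\le1,\qquad (r-bu,\ r-su)\le0 .
\end{equation}
\end{proposition}

\begin{proof}
The two identities hold by definition. The first inequality follows from the definition of $\mathcal I$ and Proposition~\ref{prop:path}(c), and the second is $D(c\kappa)\ge0$. Taking expectations in Proposition~\ref{prop:path}(c) gives $((s/c)u-r,\ su-r)\le0$. We may replace $s/c$ by the smaller number $b$, because $(u,su-r)\ge s-|r|\ge0$.
\end{proof}

Finally, small values of $\lambda$ always provide the trivial bound
\begin{equation}\label{eq:trivial}
\limsup_{\lambda\downarrow0}\ \sup_\theta S(\lambda;\theta)\le N .
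\end{equation}
Indeed, the subgradients of $p$ are bounded, so \eqref{eq:kkt} gives $\|Pu\|\le B\lambda$ with $B$ depending only on $X$ and $p$. Since $\rho(I-P)u=(I-P)\epsilon$, we have $\rho^2(1-B^2\lambda^2)\le\|\epsilon\|^2$. Now \eqref{eq:trivial} follows from $\hat e=P\epsilon-\rho Pu$.

\section{Risk Bounds for the Square-root Regularized Model}\label{sec:upper}

In this section the design $X$ is arbitrary, and so is the seminorm $p$ unless we say otherwise.

\subsection{Tuning for One Instance}

Define $\Psi(R):=NR/(N-R)$ for $0\le R\le N/2$, and $\Psi(R):=N$ for $R>N/2$. Note that $\Psi(R)\le2R$, with equality at $R=N/2$.

\begin{theorem}\label{thm:one}
Fix an instance $\theta$ and let $R^*:=\inf_\kappa R(\kappa;\theta)$. Then
\[
\sqrt{R^*}-C\sqrt{\log(2+R^*)}\ \le\ \inf_\lambda\sqrt{\Smin(\lambda;\theta)}\ \le\ \inf_\lambda\sqrt{S(\lambda;\theta)}\ \le\ \sqrt{\Psi(R^*)}+C(1+R^*)^{1/4}.
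\]
\end{theorem}

\begin{proof}
For the upper bound, it suffices by continuity to fix $\kappa$ and prove the bound with $R:=R(\kappa)$ in place of $R^*$. By \eqref{eq:trivial} we may assume that $R\le N/2$ and that $N$ exceeds a large absolute constant. Put $\ell:=\sqrt{R/N}$ and $L:=m(\kappa)-3$, and use the notation of Proposition~\ref{prop:geo}. Then $1-\ell\le|r|\le1+\ell$ and $b=|r|-5/\sqrt N\ge1/4$.

The angle between $\epsilon$ and $r$ is at most $\psi:=\arcsin\ell\le\pi/4$. Let $\phi$ be the angle between $r$ and $u$. The last inequality in \eqref{eq:geo} is equivalent to
\[
1-\cos\phi\le\frac{(s-|r|)(|r|-b)}{(b+s)|r|},
\]
and therefore
\begin{equation}\label{eq:phi}
\phi^2\le CN^{-1/2}\min\{1,\ s-|r|\}.
\end{equation}
In particular $\phi\le\pi/12$, so $a\ge\cos(\psi+\phi)\ge1/2$. Since $s\le1/a$, we obtain
\[
s-|r|\le\frac1{\cos(\psi+\phi)}-1+\ell\le C(\ell+\phi^2)\le C(\ell+N^{-1/2}).
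\]
Substituting this in \eqref{eq:phi} gives $N\phi^2\le C(\sqrt R+1)$. Taking $c=\bar c$ and using $\bar c\le s/b$, we also get $(\bar c-1)m(\kappa)\le C(\sqrt R+1)$. The function $x\mapsto|\epsilon-xu|$ is convex and $s\in[|r|,1/a]$. Hence
\[
|\epsilon-su|\le\max\big\{\ell+|r|\phi,\ \tan(\psi+\phi)\big\}\le\tan\psi+4\phi .
\]
As $N\tan^2\psi=\Psi(R)$, the upper bound follows from \eqref{eq:loc}.

For the lower bound, fix $\lambda$ and any solution of \eqref{eq:sq}. Let $Z$ be the maximum of $\big|\|e_{\lambda j}\|-\E\|e_{\lambda j}\|\big|$ over the positive integers $j$ with $|j-\sqrt N|\le\sqrt{R^*}+1$. If $|\rho-\sqrt N|\le\sqrt{R^*}$, one of these integers is within $1$ of $\rho$. Proposition~\ref{prop:two}(a) and (G1) then give $\|\hat e\|\ge\sqrt{R^*}-2-Z$. Otherwise
\[
\|\hat e\|\ge\big|\rho-\|\epsilon\|\big|\ge\sqrt{R^*}-\big|\|\epsilon\|-\sqrt N\big|.
\]
In both cases $\|\hat e\|\ge\sqrt{R^*}-2-Z-\big|\|\epsilon\|-\sqrt N\big|$. We conclude by taking expectations and using (G1) and (G2).
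\end{proof}

\subsection{Tuning for a Class of Instances}

The parameter used above depends on the instance through $m(\kappa)$. In applications one knows only a bound on $R(\kappa;\theta)$ over some class. For $0<\ell<1/2$, let $s_*$ be the positive root of
\begin{equation}\label{eq:Gamma}
s_*(s_*+\ell)=\frac{1-\ell}{1-2\ell},\qquad\text{and put}\qquad\Gamma(\ell):=s_*^2-1 .
\end{equation}
The equation can be rewritten as $(s_*-1)(s_*+1+\ell)=2\ell^2/(1-2\ell)$, which shows that
\begin{equation}\label{eq:Gamma2}
2\ell^2\le\Gamma(\ell)\le\frac{2\ell^2}{1-2\ell}.
\end{equation}
The function $\Gamma$ reaches $1$ at $\ell\approx0.377$, where $\Gamma(\ell)/\ell^2\approx7$. Beyond this point the trivial bound \eqref{eq:trivial} is better, so the restriction on $\ell$ below loses nothing.

\begin{theorem}\label{thm:class}
Let $\bar R\ge0$ satisfy $\ell:=(\sqrt{\bar R}+5)/\sqrt N\le2/5$, and let
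\[
\lambda:=\frac{\kappa}{\sqrt N-\sqrt{\bar R}-3}.
\]
Then every instance with $R(\kappa;\theta)\le\bar R$ satisfies
\[
\sqrt{S(\lambda;\theta)}\le\sqrt{N\,\Gamma(\ell)}+C\sqrt{\log(2+\bar R)}.
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:path}(b), Propositions~\ref{prop:loc} and~\ref{prop:geo} apply with $L=\sqrt N-\sqrt{\bar R}-3$ and $b=1-\ell$. By \eqref{eq:geo}, $r$ lies in the ball with diameter $[bu,su]$. Since $|\epsilon-r|\le\ell$, we have
\begin{equation}\label{eq:ball}
\Big|\epsilon-\frac{b+s}2\,u\Big|\le\ell+\frac{s-b}2 .
\end{equation}
Squaring gives $1-(b+s)a+bs\le\ell^2+\ell(s-b)$. As $b=1-\ell$, this is equivalent to
\begin{equation}\label{eq:a}
1-a\le2\ell\,\frac{s-b}{s+b}.
\end{equation}
On the other hand, $sa\le1$ means that $(s-1)/s\le1-a$. Hence $(s-1)(s+b)\le2\ell s(s-b)$, which rearranges to $(1-2\ell)s(s+\ell)\le1-\ell$. Thus $b\le s\le s_*$. By \eqref{eq:a},
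\[
\frac{R(c\kappa)}N=(s-1)^2+2s(1-a)\le G(s):=(s-1)^2+4\ell\,\frac{s(s-b)}{s+b}.
\]
The function $G$ is convex, because $s(s-b)/(s+b)=s-2b+2b^2/(s+b)$. Its values at the endpoints are $G(b)=\ell^2$ and $G(s_*)=(s_*-1)^2+2(s_*-1)=\Gamma(\ell)$. Therefore $R(c\kappa)\le N\Gamma(\ell)$ for all $c\in \mathcal I$. Finally, \eqref{eq:Gamma2} gives $(\bar c-1)m(\kappa)\le(s_*/b-1)(1+\ell)\sqrt N\le C\ell\sqrt N$, and the claim follows from \eqref{eq:loc}.
\end{proof}

\subsection{One Parameter for All Instances}

We now choose $\lambda$ without reference to a class, by adding a relative margin $\eta$ to the naive value $\kappa/\sqrt N$:
\begin{equation}\label{eq:margin}
\lambda_\eta:=\frac{\kappa}{(1-\eta)\sqrt N},\qquad 0<\eta\le\frac1{10}.
\end{equation}
The next proposition exhibits a trade-off. The margin must exceed $D/N$, which guards against overfitting, and it then costs a term of order $\eta D$.

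\begin{proposition}\label{prop:margin}
Write $R=R(\kappa)$ and $D=D(\kappa)$, and suppose that $D+R+3\sqrt N\le\eta N$. Then Proposition~\ref{prop:loc} applies to $\lambda_\eta$ with $\bar c\le1+6\eta$, and
\[
\sqrt{S(\lambda_\eta)}\le(1+6\eta)\sqrt R+\sqrt{6\eta D}+C\sqrt{\log N}.
\]
\end{proposition}

\begin{proof}
Let $L=(1-\eta)\sqrt N$. The hypothesis and Proposition~\ref{prop:path}(b) give $L\le m(\kappa)-3$ and $L-2\ge(1-2\eta)\sqrt N$. Let $c\in \mathcal I$ and $w:=r_{c\kappa}-r_\kappa=e_\kappa-e_{c\kappa}$. By Proposition~\ref{prop:path}(c),
\[
\|w\|_{L^2}^2\le(c-1)\,\E\inner{\epsilon-e_\kappa,w}\le(c-1)\big(D+\sqrt R\,\|w\|_{L^2}\big),
\]
where we used $\E\inner{\epsilon,w}=D-D(c\kappa)\le D$. Solving this quadratic inequality gives
\begin{equation}\label{eq:growth}
\sqrt{R(c\kappa)}\le\sqrt R+\|w\|_{L^2}\le c\sqrt R+\sqrt{(c-1)D}.
\end{equation}
Consequently
\[
c^2(1-2\eta)^2N\le m(c\kappa)^2=N-2D(c\kappa)+R(c\kappa)\le N+2c^2(R+D)\le N+2c^2\eta N .
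\]
Thus $c\le(1-6\eta)^{-1/2}\le1+6\eta$. Since $m(\kappa)\le2\sqrt N$, the result follows from \eqref{eq:loc} and \eqref{eq:growth}.
\end{proof}

For a general seminorm $D$ can be as large as $\sqrt{NR}$, and the right margin is of order $N^{-1/6}$.

\begin{theorem}\label{thm:all}
Let $\eta=5N^{-1/6}$, with $N$ large enough that $\eta\le1/10$. Then every instance with $R(\kappa;\theta)\le N/9$ satisfies
\[
S(\lambda_\eta;\theta)\le CN^{1/3}\big(R(\kappa;\theta)+1\big).
\]
\end{theorem}

\begin{proof}
If $R\le N^{2/3}$, then $D\le\sqrt{NR}\le N^{5/6}$. Proposition~\ref{prop:margin} applies and gives $S\le C(R+N^{1/3}\sqrt R+\log N)$.

If $N^{2/3}<R\le N/9$, let $\lambda'>\lambda_\eta$ be the parameter of Theorem~\ref{thm:class} for $\bar R=N/9$, so that $S(\lambda')\le CN$. Comparing the two objectives at their minimizers shows that the residual norm of any solution at $\lambda_\eta$ is at most that of any solution at $\lambda'$. The corresponding errors therefore satisfy $\|\hat e\|\le2\|\epsilon\|+\|\hat e'\|$. Hence $S(\lambda_\eta)\le CN\le CN^{1/3}R$.
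\end{proof}

Some upper limit on $R$ is needed here. Take $X=I$, $p=\|\cdot\|$ and $\kappa=\sqrt N$, so that $R\le4N$ everywhere and $R\le C$ at $\beta_0=0$. If $\lambda<1$, then $S=N$ at $\beta_0=0$. If $\lambda\ge1$, then zero always solves \eqref{eq:sq} and $S$ is unbounded.

\subsection{Two Cases in Which the Price Vanishes}

We say that $p$ is of type $(M,k)$ if there are subspaces $V_1,\dots,V_M$ of dimension at most $k$, where $k\ge1$, such that every $\beta$ is a finite sum $\sum_ia_i$ with $a_i\in\bigcup_jV_j$ and $p(\beta)=\sum_ip(a_i)$. The following penalties have this property for all nonnegative weights.
\begin{itemize}
\item The Lasso penalty is of type $(n,1)$.
\item The sparse group Lasso penalty $w_1\|\beta\|_1+w_2\sum_{l=1}^g\omega_l\|\beta_{G_l}\|$, for a partition $\{G_l\}$, is of type $(g,\max_l|G_l|)$.
\item The fused Lasso penalty $w_1\|\beta\|_1+w_2\sum_i|\beta_i-\beta_{i+1}|$ is of type $(n(n+1)/2,1)$, with one line for each indicator vector of an interval. To see this, write the positive and negative parts of $\beta$ as positive combinations of the indicators of their superlevel sets, and split each of these sets into maximal intervals. Both terms of the penalty are additive over this decomposition.
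\end{itemize}

\begin{theorem}\label{thm:atomic}
Let $p$ be of type $(M,k)$ and put $K:=k+\log M$. Then every instance with $12KR(\kappa;\theta)+4\sqrt N\le\eta N$ satisfies
\[
\sqrt{S(\lambda_\eta;\theta)}\le\big(1+11\sqrt{\eta K}\big)\sqrt{R(\kappa;\theta)}+C\sqrt{\log N}.
\]
\end{theorem}

For the Lasso and the fused Lasso, $K\le 1+2\log n$. A margin $\eta=o(1/K)$ then gives $S\le(1+o(1))R$ in the range $\log N\ll R\ll N/K^2$, for every design and every $\kappa$. The proof relates the size of the selected model to $D$ through Stein's identity, as is done for the Lasso by \citet{tt12} and \citet{bz21}.

\begin{proof}
We first show that
\begin{equation}\label{eq:df}
D\le11KR+1 .
\end{equation}
Consider a point $\epsilon$ at which the Lipschitz map $e_\kappa$ has a Jacobian $J$. Decompose $\beta_\kappa=\sum_ia_i$ as above and put $v:=X^Tr_\kappa/\kappa\in\partial p(\beta_\kappa)$. The inequalities $\inner{v,a_i}\le p(a_i)$ add up to an equality, so each of them is an equality. It follows that $v\in\partial p(\beta_\kappa+\tau a_i)$ for all $\tau\ge0$. Hence $e_\kappa(\epsilon+\tau Xa_i)=e_\kappa(\epsilon)+\tau Xa_i$, and $J$ is the identity on $W:={\rm span}\{Xa_i\}$. Since $e_\kappa$ is monotone, $d:=\dim W\le{\rm tr}\,J$.

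Let $\mathcal U_d$ be the family of subspaces ${\rm span}(X\beta_0)+XV_{j_1}+\dots+XV_{j_d}$. It has at most $M^d$ members, each of dimension at most $kd+1$, and one of them contains $e_\kappa$. Define
\[
Z:=\sup_{d\ge0}\ \max_{U\in\mathcal U_d}\ \max\big\{\|P_U\epsilon\|^2-8K(d+1),\ 0\big\}.
\]
Since $\E\exp(\|P_U\epsilon\|^2/4)=2^{\dim U/2}$, we have $\E e^{Z/4}\le1+\sum_{d\ge0}e^{-K(d+1)}\le2$, and so $\E Z\le3$. Almost surely,
\[
\inner{\epsilon,e_\kappa}\le\|e_\kappa\|\big(8K({\rm tr}\,J+1)+Z\big)^{1/2}.
\]
Stein's identity $\E\,{\rm tr}\,J=D$ and the Cauchy--Schwarz inequality give $D^2\le11KR(D+1)$. This implies \eqref{eq:df}.

By \eqref{eq:df}, the hypothesis of Proposition~\ref{prop:margin} holds. Its conclusion gives the theorem, because $6\eta+\sqrt{66\eta K}\le11\sqrt{\eta K}$.
\end{proof}

The second case concerns the noise sensitivity $R_\infty(\beta_0):=\sup_{\sigma>0}R(\kappa;\beta_0,\sigma)$. We use two results of \citet[Lemma~4.2 and Theorem~1.1 of the arXiv version]{oh16}. Let $f$ be a finite convex function on a Euclidean space, $F:=\partial f(x_0)$, and $\xi$ a standard normal vector. Then
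\begin{equation}\label{eq:oh}
\begin{aligned}
\|\mathtt{prox}_{tf}(x_0+\xi)-x_0\|&\le\dist(\xi,tF),\\
\sup_{\sigma>0}\ \sigma^{-2}\,\E\|\mathtt{prox}_{\sigma tf}(x_0+\sigma\xi)-x_0\|^2&=\E\,\dist(\xi,tF)^2 .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:ray}
Let $p$ be any seminorm. Every $\beta_0$ with $2\sqrt{R_\infty(\beta_0)}+3\le\eta\sqrt N$ satisfies
\[
\sup_{\sigma>0}\sqrt{S(\lambda_\eta;\beta_0,\sigma)}\le(1+6\eta)\sqrt{R_\infty(\beta_0)}+1 .
\]
\end{theorem}

\begin{proof}
Rescaling $\beta_0$ does not change $R_\infty$, so we may again take $\sigma=1$. Proposition~\ref{prop:margin} applies because $D+R\le2\sqrt{NR_\infty}$. Use \eqref{eq:oh} on $\mathtt{Range}(X)$, with $f(x):=\min\{p(\beta)\mid X\beta=x\}$, $x_0=X\beta_0$ and $\xi=P\epsilon$. Since $F$ is convex, $c\kappa F=\kappa F+(c-1)\kappa F$ for $c\ge1$, and therefore
\[
\|e_{c\kappa}\|\le\dist(\xi,\kappa F)+(c-1)\,\dist(0,\kappa F).
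\]
The first term has $L^2$ norm $\sqrt{R_\infty}$, and $\dist(0,\kappa F)\le\sqrt{R_\infty}$ by Jensen's inequality. The first inequality in \eqref{eq:loc}, with $\bar c\le1+6\eta$, completes the proof.
\end{proof}

Thus a risk bound $\bar R$ with $1\ll\bar R\ll N$ that holds on a cone of regression vectors passes to \eqref{eq:sq} with its leading constant. For example, \citet{sc16} proved that when $X=I$ and $k/N\to0$, SLOPE with Benjamini--Hochberg weights has maximal risk $(2+o(1))k\log(N/k)$ over $k$-sparse vectors. By Theorem~\ref{thm:ray}, the square-root SLOPE obeys the same bound, provided that $\eta\to0$ slowly enough.

\section{Sharpness of the Bounds}\label{sec:sharp}

We now show that Theorems~\ref{thm:one}, \ref{thm:class} and~\ref{thm:all} cannot be improved by any choice of $\lambda$, even if the best solution of \eqref{eq:sq} is always selected.

\begin{theorem}\label{thm:sharp}
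The following statements hold as $N\to\infty$.
\begin{itemize}
\item[\rm(a)] For each $\gamma\in(0,1)$ and $p=\|\cdot\|$, there are a design and an instance such that
\[
R^*\le\gamma N+o(N),\qquad\inf_\lambda\Smin(\lambda)\ge\Psi(\gamma N)-o(N).
\]
\item[\rm(b)] For each $\ell\in(0,1/2)$, with $X=I$ and $\kappa=\sqrt N$, there are a norm $p$ and two instances such that
\[
\max_iR(\kappa;\theta_i)\le\ell^2N+o(N),\qquad\inf_\lambda\max_i\Smin(\lambda;\theta_i)\ge N\min\{\Gamma(\ell),1\}-o(N).
\]
\item[\rm(c)] With $X=I$ and $\kappa=\sqrt N$, there are a norm $p$ and two instances with the same $\beta_0$ such that $R(\kappa;\theta_1)\le C$ and $R(\kappa;\theta_2)\le CN^{2/3}$, while for every $\lambda$,
\[
\Smin(\lambda;\theta_1)\ge N^{1/3}/2\qquad\text{or}\qquad\Smin(\lambda;\theta_2)\ge N/2 .
\]
\end{itemize}
\end{theorem}

The three parts are proved by the three examples below. We use the following facts for $X=I$, $\sigma=1$ and a norm $p$.
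\begin{itemize}
\item[(F1)] If $v\in\partial p(\beta^\circ)$, then the solution of \eqref{eq:ls} is within $\|Y-\beta^\circ-\kappa v\|$ of $\beta^\circ$. Indeed, $\beta^\circ$ is the solution for the response $\beta^\circ+\kappa v$, and the solution is $1$-Lipschitz in the response.
\item[(F2)] If $p_*(Y)<\lambda\|Y\|$, then $0$ is the only solution of \eqref{eq:sq}, and the loss is $\|\beta_0\|^2$. Indeed, the objective is at least $\|Y\|+(\lambda-p_*(Y)/\|Y\|)\,p(\beta)$.
\item[(F3)] If $\lambda\|v\|<1$ for some $v\in\partial p(Y)$, then $Y$ is the only solution of \eqref{eq:sq}, and the loss is $\|\epsilon\|^2$. Indeed, the objective is at least $\lambda p(Y)+(1-\lambda\|v\|)\|Y-\beta\|$.
\end{itemize}

\medskip
\noindent{\bf Example~1} (proof of part (a)).
Let $\sigma=1$, $h^2:=\gamma/(1-\gamma)$, $G:=I+\delta\mathbf 1\mathbf 1^T/N$ and $X:=G^{1/2}$. Choose $\beta_0$ so that $X\beta_0$ is a fixed vector $\mu$ with $\|\mu\|=h\sqrt N$. In the variable $x=X\beta$, the design is the identity and the penalty is $q(x)=(x^TG^{-1}x)^{1/2}$.

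Take $\kappa=\sqrt{N/(1+h^2)}$. For $\delta=0$, the solution of \eqref{eq:ls} is $\max\{1-\kappa/\|Y\|,0\}Y$. Its distance from $\gamma Y$ is at most $\big|\|Y\|/(1+h^2)-\kappa\big|$, which is bounded in $L^2$ by (G1). The estimator $\gamma Y$ has risk $\gamma N$. Hence $R(\kappa)=\gamma N+o(N)$, and by dominated convergence this persists if $\delta=\delta_N>0$ is small enough.

Now put $\zeta:=\inner{\mathbf 1,Y}^2/(N\|Y\|^2)$. Uniformly in $Y\ne0$,
\[
\frac{q_*(Y)^2}{\|Y\|^2}=1+\delta\zeta,\qquad
\frac1{\|\nabla q(Y)\|^2}=\frac{Y^TG^{-1}Y}{Y^TG^{-2}Y}=1+\delta\zeta+O(\delta^2).
\]
By (F2) and (F3), the square-root fit is $0$ or $Y$ unless $|\zeta-(\lambda^2-1)/\delta|\le C\delta$. The law of $\zeta$ has no atoms and does not depend on $\delta$. The probability of this exception therefore tends to zero with $\delta$, uniformly in $\lambda$. For small enough $\delta_N$ we conclude that
\[
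\inf_\lambda\Smin(\lambda)\ge\E\min\{h^2N,\|\epsilon\|^2\}-1=\Psi(\gamma N)-o(N).
\]

\medskip
\noindent{\bf Example~2} (proof of part (b)).
We realize the equality case of Theorem~\ref{thm:class} in the plane. Put $b:=1-\ell$ and $h:=\sqrt{\Gamma(\ell)}$, and define the points
\[
o:=(0,1),\qquad y:=(h,1),\qquad v:=by/s_* .
\]
Here $\|y\|=s_*$. For $s=s_*$ and $a=1/s_*$, equality holds in \eqref{eq:a}, and hence in \eqref{eq:ball}. So $o$ is at distance exactly $\ell$ from the disc with diameter $[v,y]$. Let $w$ be the point of this disc nearest to $o$. It lies on the boundary circle, and also on the segment from $o$ to the center $(v+y)/2$. Therefore
\begin{equation}\label{eq:planar}
\|w-o\|=\ell,\qquad\inner{v-w,y-w}=0,\qquad0<w_1<h,\qquad b\le w_2<1 .
\end{equation}
Let $\delta:=N^{-1/8}$, and for large $N$ define a norm on $\R\times\R\times\R^{N-2}$ by
\[
p(x_1,x_2,x):=\max\big\{w_1|x_1|+w_2\|x\|,\ \ v_1|x_1|+v_2\|x\|,\ \ \delta^2|x_2|+(b-2\delta)\|x\|\big\}.
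\]
Both instances have $\sigma=1$. Let $\omega$ be the unit vector in the direction of the last $N-2$ coordinates of $\epsilon$, so that $\|\epsilon-(0,0,\sqrt N\omega)\|_{L^2}\le C$.

The first instance is $\beta_0=(h\sqrt N,0,0)$. Put
\[
Y^\circ:=\sqrt N(h,0,\omega),\qquad\beta^\circ:=\sqrt N\big(h-w_1,0,(1-w_2)\omega\big).
\]
By \eqref{eq:planar}, the first term attains the maximum in $p(\beta^\circ)$. Thus $(Y^\circ-\beta^\circ)/\kappa=(w_1,0,w_2\omega)\in\partial p(\beta^\circ)$. Since $\|\beta^\circ-\beta_0\|=\ell\sqrt N$, (F1) gives $\sqrt{R(\kappa;\theta_1)}\le\ell\sqrt N+C$. The second term of $p$ shows that $p_*(Y^\circ)\le\|Y^\circ\|/b$. Moreover $p_*(\cdot)\le C_\ell\,\delta^{-2}\|\cdot\|$, with $C_\ell$ depending only on $\ell$. Hence $p_*(Y)/\|Y\|\le1/b+O_P(\delta^2)$. By (F2), with probability tending to one the loss is $h^2N$ for all $\lambda\ge1/(b-\delta)$.

The second instance is $\beta_0=(0,N,0)$. The vector $z:=(0,\delta^2,(b-2\delta)\omega)$ belongs to $\partial p(\beta_0)$, so (F1) gives $\sqrt{R(\kappa;\theta_2)}\le(\ell+2\delta+\delta^2)\sqrt N+C$. Since $\delta^2N=N^{3/4}$, the third term attains the maximum in $p(Y)$ with probability tending to one, and then $z\in\partial p(Y)$. We have $\|z\|\le b-2\delta+\delta^2<b-\delta$. By (F3), with probability tending to one the loss is $\|\epsilon\|^2$ for all $\lambda\le1/(b-\delta)$. The two ranges cover every $\lambda$, which proves (b).

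\medskip
\noindent{\bf Example~3} (proof of part (c)).
Let $\eta:=N^{-1/6}$, and define a norm on $\R\times\R^{N-1}$ by
\begin{equation}\label{eq:bad}
p(x_1,x):=\max\big\{\|x\|,\ \ 4\eta^2|x_1|+(1-\eta)\|x\|\big\}.
\end{equation}
Take $\beta_0=(1,0)$, $\sigma_1=N^{-1/6}$ and $\sigma_2=N^{-1}$. After rescaling to $\sigma=1$, the regression vector becomes $(h,0)$ with $h=1/\eta$ or $h=N$. Let $\omega$ be the unit vector in the direction of the last $N-1$ coordinates of $\epsilon$, and let $\lambda_0:=1/(1-\eta/2)$.

Suppose that $h=1/\eta$. At $\beta^\circ=(h,4\omega)$ both terms in \eqref{eq:bad} equal $4$, so $(0,\omega)\in\partial p(\beta^\circ)$. By (F1),
\[
\sqrt{R(\kappa;\theta_1)}\le4+\big\|\epsilon-\big(0,(\sqrt N+4)\omega\big)\big\|_{L^2}\le C .
\]
With probability tending to one, $|Y_1|\le2\eta^2\|Y\|$. On this event, averaging the two terms in \eqref{eq:bad} gives
\[
p(x_1,x)\ge2\eta^2|x_1|+(1-\eta/2)\|x\|\ge(1-\eta/2)\,\frac{\inner{Y,(x_1,x)}}{\|Y\|},
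\]
that is, $p_*(Y)\le\lambda_0\|Y\|$. By (F2), the loss is then $h^2=N^{1/3}$ for all $\lambda>\lambda_0$.

Suppose that $h=N$. The vector $z:=(4\eta^2,(1-\eta)\omega)$ belongs to $\partial p((h,0))$, so (F1) gives $\sqrt{R(\kappa;\theta_2)}\le(\eta+4\eta^2)\sqrt N+C\le CN^{1/3}$. With probability tending to one, the second term attains the maximum in $p(Y)$ and $z\in\partial p(Y)$. For large $N$ we have $\|z\|\le1-\eta+4\eta^2<1/\lambda_0$. By (F3), the loss is then $\|\epsilon\|^2$ for all $\lambda\le\lambda_0$. This proves (c) and completes the proof of Theorem~\ref{thm:sharp}. \hfill$\square$

\medskip
In Example~3, Theorem~\ref{thm:one} provides for each noise level a parameter with $S\le C(R+1)$. So the square-root estimator with any fixed $\lambda$ also loses a factor of order $N^{1/3}$ against \emph{itself} when it is retuned to $\sigma$. In the distributionally robust formulation of \citet{ctz22}, where the uncertainty set has radius $\lambda^2/N$, no radius is close to optimal at both noise levels. This is consistent with Theorem~\ref{thm:ray}: the worst risk over $\sigma$ is preserved, but the much smaller risk available at $\sigma_1$ is given up.

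\section{Conclusion}\label{sec:conclusion}

We have compared the prediction risks of the square-root and squared-loss models for arbitrary designs and seminorm penalties. The worst-case price of the square-root loss is given by $\Psi$ for one instance and by $\Gamma$ for a class of instances, and it is a factor of order $N^{1/3}$ when one parameter must be competitive at all instances with $R\le N/9$. The price vanishes for the worst risk over the noise level when that risk is large but $o(N)$, and also for the Lasso, sparse group Lasso and fused Lasso penalties over a wide range of risks. Our proofs use the Gaussian law of the noise and concern in-sample prediction, and we do not claim that the remainder terms are optimal. It remains open whether a different data-driven choice of the point on the solution path can avoid the factor $N^{1/3}$ for every seminorm.

\end{document}
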